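\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}

\allowdisplaybreaks[4]

\begin{document}
\begin{frontmatter}

\title{When Does Dissipative Barrier Feedback\\ Keep the Acceleration Bounded\\ among Non-Cooperative Neighbors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dissipative barrier feedback protects a vehicle by reacting to the divergent flow of each neighbor, that is, the rate of change of the clearance divided by the clearance. This paper asks whether the commanded acceleration stays bounded over an unlimited time when several non-cooperative neighbors, with bounded motions, are close at once. The answer depends on the bearings of the nearby neighbors. If they remain uniformly linearly independent, a bounded state implies a bounded input, for any number of neighbors in any dimension. In contrast, every linearly dependent family of bearings in an open half-space admits a scenario in which an arbitrarily gentle maneuver, made after a waiting time $T$, forces an acceleration exponential in $T$. Three neighbors in the plane suffice. A push-only variant of the feedback removes this defect. As long as the nearby bearings lie in a half-space with a uniform margin, it gives safety, a bounded state and a bounded input, for all positive gains and any bounded opinion-driven target.
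\end{abstract}

\end{frontmatter}

\section{Introduction}

A collision avoidance guarantee can be used on a vehicle only if the actuators can deliver the commanded input. This is a particular concern for dissipative barrier feedback \citep{tang2023}, which is proportional to the divergent flow $\dot d/d$ of a clearance $d$. The feedback exerts no force at rest. A vehicle whose target lies behind an obstacle therefore creeps toward it, the clearance tends to zero, and the gain $1/d$ grows without bound. For a single barrier this is harmless, since a scalar lemma of \cite{tang2023} shows that the flow remains bounded.

That lemma has supported a series of designs. \cite{smaili2024} apply it to the distance to the closest static obstacle, and \cite{chen2025} use the same feedback for platoons on curved roads. \cite{tangxing2026} couple the feedback to nonlinear opinion dynamics, which decide whether an ego vehicle merges between two non-cooperative neighbors. In their setting two barriers act on the same vehicle, and each is moved by an independent driver. Their notion of safety includes boundedness of both flows, while their argument concerns positivity of the clearances. The same force law describes lubrication in fluid mechanics, where it leads to the gluey contact models of \cite{maury2007} and \cite{lefebvre2009}.

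The scalar lemma requires all other forces on the vehicle to be bounded. With several barriers, those forces include the other flows, so the lemma cannot be applied to each barrier in turn. We know of no bound, uniform in time, for general coupled barriers whose clearances tend to zero at unrelated rates. This leaves a natural question: \emph{can neighbors that drive gently, and always leave a way out, make the feedback demand an arbitrarily large acceleration?}

This paper shows that two neighbors keeping a safe distance from each other cannot, that three can, and that the dividing line in general is linear independence of the bearings. The contributions are the following.
\begin{enumerate}
\item We extend the bound in the scalar lemma to any number of coupled barriers with uniformly independent bearings (Theorem~\ref{thm:flow}). In closed loop, the input is then bounded whenever the state is. The state is bounded if the damping gain dominates the relative speeds of the neighbors (Theorem~\ref{thm:loop}).
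\item We show that no uniform input bound exists for any dependent family of bearings in an open half-space (Theorem~\ref{thm:lower}). This applies to the merging controller of \cite{tangxing2026} with one additional vehicle. We also give a safe, bounded trajectory whose peak input grows at least exponentially.
\item We prove that discarding the attractive part of the feedback gives a bounded state and input for all positive gains, provided the nearby bearings lie in a half-space with a uniform margin (Theorem~\ref{thm:loop}). Without a half-space condition, both laws can collide. For a team in which every vehicle runs the feedback, the condition holds automatically (Corollary~\ref{cor:team}).
\end{enumerate}

The main tool is a Lyapunov function for the flows that does not involve the gains $1/d_j$. It is a maximum with rapidly increasing weights, a device borrowed from many-body scattering \citep{graf1990,yafaev1993}. Norms with a similar flatness property, and their duals, appear in the Skorokhod problem \citep{dupuis1991,dupuis1999}. For projections onto finitely many \emph{fixed} subspaces, the boundedness theorem of \cite{meshulam1996} and the path length bound of \cite{gunturk2019} are discrete analogues of two of our estimates. Here the directions move, the weights depend singularly on the state, and the forces may be one-sided.

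Section~\ref{sec:problem} states the model and the problem. Section~\ref{sec:analysis} contains the upper and lower bounds. Section~\ref{sec:examples} works out two planar examples, and Section~\ref{sec:conclusion} concludes.

\section{Vehicle model and Problem formulation}\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the sum of absolute values, and $\R_+=[0,\infty)$.

\subsection{Vehicle model}

The ego vehicle is a double integrator in $\R^n$,
\begin{equation}\label{eq:model}
\begin{aligned}
&\dot p=v,\qquad \dot v=u=u^n+u^c,\\
&u^n=-k_p(p-p^*(t))-k_vv,
\end{aligned}
\end{equation}
where $p^*$ is its target. Neighbor $j\in\{1,\dots,N\}$ has position $p_j$, velocity $v_j$ and acceleration $u_j$. For a safety radius $r>0$, its clearance, bearing and divergent flow are
\[
d_j=\|p-p_j\|-r,\quad g_j=\frac{p-p_j}{\|p-p_j\|},\quad \phi_j=\frac{\dot d_j}{d_j}.
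\]
The barrier feedback is
\begin{equation}\label{eq:barrier}
u^c=\sum_{j=1}^N\psi_jg_j,\qquad \psi=\Pi(-k_o\phi),
\end{equation}
where $\Pi$ is the orthogonal projection onto a cone $\cK$. Two cones are considered.
\begin{itemize}
\item $\cK=\R^N$ gives the usual \emph{two-sided} law, $\psi_j=-k_o\phi_j$.
\item $\cK=\R_+^N$ gives the \emph{push-only} law, $\psi_j=\max\{0,-k_o\phi_j\}$.
\end{itemize}
Switching off an avoidance term while the obstacle recedes is a familiar idea; see, e.g., \cite{park2008}. Both laws are dissipative, since $\psi_j\dot d_j\le0$. The gains $k_p,k_v,k_o$ are always positive. A solution is called \emph{safe} while all $d_j>0$.

\begin{assumption}\label{ass:traffic}
The $p_j$ are of class $C^2$ and $p^*$ is continuous. For all $t\ge0$ and all $j$, $\|p^*\|\le\bar p$, $\|p_j\|\le\bar p$, $\|v_j\|\le\bar v$ and $\|u_j\|\le\bar u$.
\end{assumption}

The closed loop of \cite{tangxing2026} is the two-sided case with $n=N=2$, written in a frame that translates with the leader. There $p$ is the front axle of a bicycle model, and $u$ is its acceleration relative to the leader. In road coordinates the target is
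\begin{equation}\label{eq:opinion}
p^*=p_1+\big(r^\rho,\ (1-\tanh(k_wz))\,r^\eta\big),
\end{equation}
with constant offsets $r^\rho,r^\eta$, a gain $k_w>0$ and an opinion $z\ge0$. The target thus stays on a fixed segment. We treat it as an arbitrary signal, so that the results do not depend on how the opinion evolves.

\subsection{Problem formulation}

The problem is to decide when $\sup_{t\ge0}\|u(t)\|$ can be bounded in terms of the initial data, the gains, Assumption~\ref{ass:traffic} and a geometric margin. To define the margin, let $M$ be the positive semidefinite matrix given by
\begin{equation}\label{eq:M}
c^\top Mc=\Big\|\sum_jc_jg_j\Big\|^2+\sum_j\min\{d_j/r,1\}\,c_j^2 .
\end{equation}
The geometric condition is
\begin{equation}\label{eq:C}
c^\top Mc\ge\sigma\|c\|^2\quad\text{for all }c\in\cK,
\end{equation}
with a constant $\sigma>0$. We take $\sigma\le1/(N+1)$, so that also $\|M\|\le1/\sigma$.

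The second sum in \eqref{eq:M} ensures that \eqref{eq:C} restricts only the nearby neighbors. For the two-sided law, it requires their bearings to be uniformly linearly independent. For the push-only law, it requires only that they lie in a half-space with a uniform margin, so that some direction leads away from all of them.

Suppose that $N=2$ and $\|p_1-p_2\|\ge r$. When both clearances are small, $g_1^\top g_2$ is bounded away from $1$. Either condition then amounts to keeping $g_1^\top g_2$ away from $-1$ at such times, which is the case distinction made by \cite{tangxing2026}. The two conditions differ once a third neighbor is present.

Let $\nu_j=v-v_j$ and $\pi_j=I-g_jg_j^\top$. Differentiating $\dot d_j=g_j^\top\nu_j$ gives
\begin{equation}\label{eq:d}
\ddot d=M\psi+\alpha,\qquad \psi=\Pi(-k_o\phi),
\end{equation}
where
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{\|\pi_j\nu_j\|^2}{d_j+r}+g_j^\top(u^n-u_j)-\min\{d_j/r,1\}\psi_j .
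\end{equation}
The last term is at most $k_o\|\nu_j\|/r$ in absolute value, and $\|\dot M\|\le(2N+1)\max_j\|\nu_j\|/r$ almost everywhere. Hence $\dot d$, $\alpha$ and $\dot M$ are bounded whenever $(p,v)$ is bounded, however small the clearances are.

\section{Analysis of the barrier feedback}\label{sec:analysis}

\subsection{A Lyapunov function for the flows}

Fix $\cK$ and $\sigma\in(0,1]$, and put $\lambda=\sqrt{2/\sigma}$. Let $\mathcal M$ be the set of symmetric positive semidefinite $N\times N$ matrices that satisfy \eqref{eq:C} and $\|M\|\le1/\sigma$.

\begin{lem}\label{lem:P}
There are $\kappa=\kappa(N,\sigma)\in(0,1)$ and a function $P:\mathcal M\times\R^N\to\R_+$, positively homogeneous and $\lambda$-Lipschitz in its second argument, such that for $M,M'\in\mathcal M$ and $x\in\cK$:
\begin{enumerate}
\item $\|x\|/\lambda\le P(M,x)\le\lambda\|x\|$, and
\[
P(M',x)\le(1+\|M'-M\|/\sigma)\,P(M,x).
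\]
\item Let $x\ne0$, and let $h\in\R^N$ satisfy $h_j(Mx)_j\le0$ for every $j$ with $|(Mx)_j|\ge\kappa\|x\|$. Then $P(M,x+\theta h)\le P(M,x)$ for all sufficiently small $\theta>0$.
\end{enumerate}
\end{lem}

\begin{pf}
For $S\subseteq\{1,\dots,N\}$ and $x\in\R^N$, let $q_S(x)$ be the minimum of $c^\top Mc$ over all $c$ with $c_j=x_j$ for $j\notin S$. In the push-only case we also require $c_j\ge0$ for $j\in S$.

This is the squared distance from a linear function of $x$ to a finitely generated, hence closed, convex cone. Therefore the minimum is attained, $q_S$ is convex and $C^1$, and $\sqrt{q_S}$ is $\sigma^{-1/2}$-Lipschitz. The function $q_S$ does not depend on $x_j$ for $j\in S$. For $j\notin S$, we have $\partial_jq_S(x)=2(Mc)_j$, where $c$ is any minimizer.

Set $\eta_N=1$, $\eta_k=(\sigma^3\eta_{k+1}/64)^2$ for $1\le k<N$, and $\eta_0=0$. Define
\begin{equation}\label{eq:P}
P(M,x)^2=\max_S\,(1+\eta_{|S|})\,q_S(x),\qquad \kappa=\frac{\sigma^2\eta_1}{64}.
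\end{equation}
Homogeneity and the Lipschitz bound follow from those of $\sqrt{q_S}$.

Proof of item 1):\\
For $x\in\cK$ we have $q_S(x)\le q_\emptyset(x)=x^\top Mx$, which gives the two-sided bound. All competitors $c$ lie in $\cK$, so $c^\top M'c\le(1+\|M'-M\|/\sigma)\,c^\top Mc$. This gives the remaining inequality.

Proof of item 2):\\
By homogeneity, assume $\|x\|=1$. Let $S$ attain the maximum in \eqref{eq:P}, let $k=|S|$, and let $c$ be a minimizer for $q_S=q_S(x)$. Since $q_S\le q_\emptyset\le(1+\eta_k)q_S$, we have $\sigma/2\le q_S\le1/\sigma$. In particular, $k<N$.

The vector $x$ is a competitor for $q_S$, so $(x-c)^\top Mc\ge0$. Hence $(x-c)^\top M(x-c)\le q_\emptyset-q_S\le\eta_k/\sigma$, and
\begin{equation}\label{eq:close}
\|Mx-Mc\|\le\sqrt{\eta_k}/\sigma\le\sigma^2\eta_{k+1}/64 .
\end{equation}

Let $j\notin S$ and $S'=S\cup\{j\}$. Maximality of $S$ yields
\[
q_S-q_{S'}\ge\frac{\eta_{k+1}-\eta_k}{1+\eta_{k+1}}\,q_S\ge\frac{\sigma\eta_{k+1}}8 .
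\]
A minimizer $c'$ for $q_{S'}$ lies in $\cK$, so $\|c'\|\le1/\sigma$ by \eqref{eq:C}. Writing $\mathbf e_j$ for the $j$th coordinate vector, convexity gives
\[
q_{S'}=q_S\big(x+(c'_j-x_j)\mathbf e_j\big)\ge q_S-\frac4\sigma|(Mc)_j| .
\]
Thus $|(Mc)_j|\ge\sigma^2\eta_{k+1}/32$. By \eqref{eq:close}, $(Mx)_j$ has the same sign as $\partial_jq_S(x)\ne0$, and $|(Mx)_j|\ge\kappa$.

Consequently $h_j\partial_jq_S(x)\le0$ for every $j\notin S$, with equality only if $h_j=0$. Along $x+\theta h$, the function $q_S$ is therefore either constant or has a negative derivative at $\theta=0$. This holds for every maximizing $S$. The other terms in \eqref{eq:P} remain below $P(M,x)^2$ for small $\theta$, by continuity.
\end{pf}

The dual of $P$ controls the total impulse delivered by the barriers. In the next two results, \eqref{eq:d} is regarded as an equation in its own right, with $\phi_j=\dot d_j/d_j$.

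\begin{lem}\label{lem:W}
Let $d:[0,T_*)\to(0,\infty)^N$ be a $C^2$ solution of \eqref{eq:d}, with $M(t)\in\mathcal M$ locally Lipschitz. Put $y=-\dot d$ and $K_1=\lambda^2/\kappa$. There is a locally Lipschitz function $W(t)$ such that $\|\Pi y\|\le W\le K_1\|\Pi y\|$ and, almost everywhere,
\begin{equation}\label{eq:W}
\dot W\le-\|\psi\|_1+K_1\|\Pi(-\alpha)\|+K_1\|\dot M\|\,W .
\end{equation}
\end{lem}

\begin{pf}
Define
\[
W_0=\max\{x^\top y:\ x\in\cK,\ P(M,x)\le1\}.
\]
For $x\in\cK$ and any vector $w$, we have $x^\top w\le\|x\|\|\Pi w\|$. This and the choice of $x$ proportional to $\Pi y$ give $\|\Pi y\|/\lambda\le W_0\le\lambda\|\Pi y\|$. By item 1) of Lemma~\ref{lem:P}, $W_0$ is locally Lipschitz in time.

Fix $t>0$ at which $W_0$ and $M$ are differentiable, and let $x$ be a maximizer at time $t$. For $s<t$, the same item gives
\[
x^\top y(s)\le\big(1+\|M(s)-M(t)\|/\sigma\big)W_0(s).
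\]
Subtract this from $x^\top y(t)=W_0(t)$, divide by $t-s$ and let $s\uparrow t$. Since $\dot y=-M\psi-\alpha$,
\[
\dot W_0\le-\sum_j\psi_j(Mx)_j+\lambda\|\Pi(-\alpha)\|+\|\dot M\|W_0/\sigma .
\]

Suppose $\psi_j\ne0$ and put $h=\psi_j\mathbf e_j$. Then $h^\top y>0$, and $x+\theta h\in\cK$ for all $\theta>0$. Maximality of $x$ forces $P(M,x+\theta h)>1$ for all $\theta>0$. Hence $P(M,x)=1$, and $h$ violates the hypothesis of item 2) of Lemma~\ref{lem:P}. This means that
\[
\psi_j(Mx)_j\ge\kappa\|x\||\psi_j|\ge\kappa|\psi_j|/\lambda .
\]
The function $W=\lambda W_0/\kappa$ has the stated properties.
\end{pf}

\subsection{Upper bounds}

The following theorem is the counterpart of the scalar lemma for coupled barriers.

\begin{thm}\label{thm:flow}
In the setting of Lemma~\ref{lem:W}, with $T_*\le\infty$, suppose that $\|\dot d\|\le V$, $\|\alpha\|\le A$ and $\|\dot M\|\le L$ for positive constants $V,A,L$. There is $K=K(N,\sigma)$ such that, for $0<t<T_*$:
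\begin{enumerate}
\item The clearances decay at most exponentially,
\[
d_j(t)\ge d_j(0)\exp\big(-K(V+(A+LV)t)/k_o\big).
\]
\item The barrier forces are bounded uniformly in time,
\[
\|\psi(t)\|\le Ke^{KV/k_o}\Big(A+LV+\min\Big\{\|\psi(0)\|,\frac Vt\Big\}\Big).
\]
\end{enumerate}
\end{thm}

\begin{remark}
For $t\ge1$, item 2) gives a bound that does not involve the initial clearances. A factor exponential in $V/k_o$ is needed even for one barrier. If $M=1$, $\alpha=0$ and $\dot d(0)=-V<-k_o$, then $\dot d+k_o\ln d$ is constant, and $\psi$ peaks at $(k_o/V)e^{V/k_o-1}\psi(0)$.
\end{remark}

\begin{pf}
Proof of item 1):\\
Integrating \eqref{eq:W} gives
\begin{equation}\label{eq:impulse}
\int_s^t\|\psi\|_1\le K_1^2\big(V+(A+LV)(t-s)\big).
\end{equation}
The claim follows from $-k_o\frac{d}{dt}\ln d_j\le|\psi_j|$.

Proof of item 2):\\
The function $\psi$ is locally Lipschitz, and $\dot\psi_j=0$ almost everywhere on $\{\psi_j=0\}$. By \eqref{eq:d}, almost everywhere,
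\[
\dot\psi_j=h_j+\psi_j^2/k_o,\qquad h_j=-w_j\big((M\psi)_j+\alpha_j\big),
\]
where $w_j=k_o/d_j$ if $\psi_j\ne0$ and $w_j=0$ otherwise. Let
\[
Y=\max\{P(M,\psi),\ \lambda A/\kappa\}.
\]
When $Y>\lambda A/\kappa$, we have $\kappa\|\psi\|>A$. Then $h$ satisfies the hypothesis of item 2) of Lemma~\ref{lem:P} at $x=\psi$, whatever the sizes of the $w_j$. The remaining part of $\dot\psi$ contributes at most $\lambda\|\psi\|^2/k_o$ to $\dot Y$, and the variation of $M$ contributes at most $LY/\sigma$. On the set $\{Y=\lambda A/\kappa\}$, $\dot Y=0$ almost everywhere. Thus, almost everywhere,
\[
\dot Y\le\lambda^2\big(L+\|\psi\|/k_o\big)Y .
\]

Put $\tau=V/(A+LV)$. For $0\le t-s\le\tau$, we have $L(t-s)\le1$, and the integral in \eqref{eq:impulse} is at most $2K_1^2V$. Gronwall's inequality gives $Y(t)\le\Gamma Y(s)$, where $\Gamma=\exp(\lambda^2(1+2K_1^2V/k_o))$. Hence
\begin{equation}\label{eq:window}
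\|\psi(t)\|\le\lambda^2\Gamma\big(\|\psi(s)\|+A/\kappa\big).
\end{equation}
Average \eqref{eq:window} over $s\in[t-\min\{t,\tau\},t]$ and use \eqref{eq:impulse} again. Since $V/\min\{t,\tau\}\le A+LV+V/t$, this gives the bound with $V/t$. For $t\le\tau$, the choice $s=0$ in \eqref{eq:window} gives the bound with $\|\psi(0)\|$. For $t>\tau$, the term $V/t$ is smaller than $A+LV$ and can be absorbed.
\end{pf}

To close the loop, the work done on the ego vehicle by its neighbors must also be controlled.

\begin{thm}\label{thm:loop}
Consider \eqref{eq:model}--\eqref{eq:barrier} under Assumption~\ref{ass:traffic}, with a safe initial state. Suppose that \eqref{eq:C} holds, for the cone of the chosen law, for as long as the solution exists and is safe. Then:
\begin{enumerate}
\item The solution exists and is safe for all $t\ge0$.
\item If $(p,v)$ is bounded on $[0,\infty)$, so are $\psi$ and $u$.
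\item Under the push-only law, $(p,v)$ is bounded for all positive gains. Under the two-sided law, it is bounded if $k_v>K_0\bar v/r$, where $K_0=K_0(N,\sigma)$.
\end{enumerate}
In the cases of item 3), the bounds on $p,v,u$ depend only on the gains, on $N,\sigma,r,\bar p,\bar v,\bar u$, and on $\|p(0)\|$, $\|v(0)\|$, $\|\psi(0)\|$.
\end{thm}

\begin{pf}
Let $X=1+\|p\|+\|v\|$ and $y=-\dot d$. The letter $C$ denotes constants independent of time and of the solution. The first term of \eqref{eq:alpha} is nonnegative, and the others are at most $CX$ in absolute value. Therefore
\begin{equation}\label{eq:facts}
\begin{aligned}
&\|y\|+\|\dot M\|\le CX,\qquad \|\alpha\|\le CX^2,\\
&\|\Pi(-\alpha)\|\le\beta\|v\|^2+CX,
\end{aligned}
\end{equation}
where $\beta=0$ for the push-only law and $\beta=\sqrt N/r$ for the two-sided law.

For $0<\epsilon<k_v$, consider the positive definite form
\[
E=\tfrac12\|v\|^2+\epsilon p^\top v+\tfrac12(k_p+\epsilon k_v)\|p\|^2 .
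\]
We have $|g_j^\top v+y_j|\le\bar v$, $|g_j^\top p-d_j|\le r+\bar p$ and $d_j|\psi_j|\le k_o|y_j|$. With $b=\bar v+\epsilon(r+\bar p)$, these give
\begin{equation}\label{eq:E}
\begin{aligned}
\dot E\le{}&-(k_v-\epsilon)\|v\|^2-\epsilon k_p\|p\|^2\\
&+b\|\psi\|_1-\psi^\top y+CX .
\end{aligned}
\end{equation}

We compensate $b\|\psi\|_1$ by a bounded version of $W$. For $B\subseteq\{1,\dots,N\}$, the subvector $d_B$ solves \eqref{eq:d} with the principal submatrix $M_{BB}$ and the forcing $\alpha_B+M_{BB^c}\psi_{B^c}$. Let $W_B$ be the function that Lemma~\ref{lem:W} provides for it, with $W_\emptyset=0$. The same $K_1$ serves for all $B$, because $\kappa$ in \eqref{eq:P} decreases with the dimension. Set $R=bK_1^N(1+K_1^{N+2})$ and
\[
Z=\min_B\big(K_1^{|B^c|}W_B+R|B^c|\big)\in[0,RN].
\]

Let $B$ attain the minimum and let $l\notin B$. Since
\[
W_{B\cup\{l\}}\le K_1\big(W_B+|(\Pi y)_l|\big),
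\]
comparison with $B\cup\{l\}$ gives $R\le K_1^N|(\Pi y)_l|$. As $\psi_jy_j=|\psi_j||(\Pi y)_j|$ for every $j$, it follows that
\begin{equation}\label{eq:diss}
\psi^\top y\ge b(1+K_1^{N+2})\|\psi_{B^c}\|_1 .
\end{equation}
Almost everywhere, $\dot Z$ equals the derivative of the minimizing term. Using \eqref{eq:W}, $\|M\|\le K_1$ and $K_1^{|B^c|}W_B\le RN$, we obtain
\begin{equation}\label{eq:Z}
\begin{aligned}
\dot Z\le{}&-\|\psi_B\|_1+K_1^{N+2}\|\psi_{B^c}\|_1\\
&+K_1^{N+1}\|\Pi(-\alpha)\|+K_1RN\|\dot M\| .
\end{aligned}
\end{equation}
By \eqref{eq:facts}--\eqref{eq:Z}, the function $H=E+bZ$ satisfies
\begin{equation}\label{eq:H}
\dot H\le-(k_v-\epsilon-b\beta K_1^{N+1})\|v\|^2-\epsilon k_p\|p\|^2+CX .
\end{equation}

Proof of item 1):\\
For any gains, \eqref{eq:H} gives $\dot H\le C(1+H)$. If the maximal safe interval were finite, $(p,v)$ would be bounded on it. By \eqref{eq:facts} and item 1) of Theorem~\ref{thm:flow}, the clearances would be bounded away from zero. The solution could then be extended, which is a contradiction.

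Proof of item 2):\\
Combine \eqref{eq:facts} with item 2) of Theorem~\ref{thm:flow}.

Proof of item 3):\\
Take $K_0=\sqrt N K_1^{N+1}$. In both cases $k_v>\bar v\beta K_1^{N+1}$. For small $\epsilon$, the quadratic part of \eqref{eq:H} is therefore negative definite. Since $Z$ is bounded, $\dot H\le C-H/C$, and $(p,v)$ is bounded. This estimate and Theorem~\ref{thm:flow} involve only the listed data.
\end{pf}

For cooperating vehicles, condition \eqref{eq:C} can be verified once and for all. We use the following theorem of \citet[Lemmas 3.3 and 3.6]{connelly2019}, stated in this form in \citet[Theorem 2.3]{dewar2023}. Consider finitely many planar disks with disjoint interiors, centers $p_i$, and radii that are algebraically independent over $\mathbb Q$. If numbers $\omega_{il}=\omega_{li}$, indexed by the tangent pairs, satisfy $\sum_l\omega_{il}(p_i-p_l)=0$ for every $i$, then they all vanish. Almost every choice of radii is algebraically independent.

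\begin{cor}\label{cor:team}
Let finitely many vehicles of radii $r_i>0$ run \eqref{eq:model}--\eqref{eq:barrier} with common gains and bounded continuous targets. Each vehicle treats all others as neighbors, with clearances $d_{il}=\|p_i-p_l\|-r_i-r_l$. Suppose that either
\begin{itemize}
\item the law is push-only, or
\item the law is two-sided, $n=2$, and the radii are algebraically independent over $\mathbb Q$.
\end{itemize}
Then every initially safe solution is safe for all time, and its positions, velocities and inputs are bounded.
\end{cor}

\begin{pf}
Stack the positions into one vector $p$ and index the barriers by pairs. The system has the form \eqref{eq:model}--\eqref{eq:barrier}, with the gradients $\nabla d_{il}$, of length $\sqrt2$, in place of the bearings. Define $M$ by \eqref{eq:M} with $r=\min_ir_i$.

The centrifugal term in $\ddot d_{il}$ lies between $0$ and $\|v\|^2/r$, so \eqref{eq:d} and \eqref{eq:facts} hold. Moreover, $\nabla d_{il}^\top v=\dot d_{il}$ and $\nabla d_{il}^\top p=d_{il}+r_i+r_l$. Hence \eqref{eq:E} holds with $b=2\epsilon\max_ir_i$. The proof of Theorem~\ref{thm:loop} applies with $\bar v=0$, provided that one $\sigma>0$ satisfies \eqref{eq:C} at all safe configurations.

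If no such $\sigma$ exists, there are safe configurations and unit vectors $c^k\in\cK$ with $(c^k)^\top M^kc^k\to0$ and $c^k\to c$. By \eqref{eq:M}, $d_{il}\to0$ whenever $c_{il}\ne0$. Take a connected component of the graph formed by these pairs. After translations and passage to a subsequence, its vehicles converge to a packing in which these pairs are tangent and
\[
\sum_l\frac{c_{il}}{r_i+r_l}(p_i-p_l)=0\quad\text{for every }i.
\]
In the two-sided case this contradicts the quoted theorem. In the push-only case, multiplying by $p_i^\top$ and summing gives $\sum c_{il}(r_i+r_l)=0$ over the component. This is impossible because these $c_{il}$ are positive.
\end{pf}

\subsection{Lower bounds}

First, some half-space condition is needed even for safety. Suppose that the unit vectors $g_j^0$ lie in no open half-space. Then $\sum_jc_jg_j^0=0$ for some nonzero $c\ge0$, which we scale so that its nonzero entries are at least $2$. For any $\ell>0$ and $0\le t<1$, take $p^*=0$ and
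\[
p_j(t)=-\big(r+\ell(1-t)^{c_j}\big)g_j^0 .
\]
Along $p\equiv0$, both laws give $\psi_j=k_oc_j/(1-t)$ and hence $u^c=0$. Thus $p\equiv0$ is a solution, and it collides at $t=1$.

It remains to treat dependent bearings that do lie in an open half-space. In the construction below the motion stays in their span, so we may assume that they span $\R^n$.

Let $N>n$, and let $g_1^0,\dots,g_N^0$ be unit vectors in an open half-space, of which the first $n$ form a basis. Put $m=n+1$ and choose a unit vector $\xi$ with $\omega:=\xi^\top g_m^0>0$. Fix a smooth nondecreasing function $\chi$ with $\chi(s)=s$ for $|s|\le1/2$ and $\chi(s)=\pm1$ for $\pm s\ge2$. Given an amplitude $\ell$ and a waiting time $T$, set
\begin{equation}\label{eq:scenario}
p_j(t)=\begin{cases}
-rg_j^0,& j\le n,\\
-rg_m^0+\ell\chi(t-T)\xi,& j=m,\\
-(r+2\ell)g_j^0,& j>m.
\end{cases}
\end{equation}
The first $n$ neighbors form a corner at the origin. Only neighbor $m$ moves, and its displacement, speed and acceleration are of order $\ell$. Finally, let $\mathcal P$ be a compact subset of the open cone $\{-\sum_{j\le n}c_jg_j^0:\ c_j>0\}$. A target in $\mathcal P$ presses the ego vehicle into the corner.

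\begin{thm}\label{thm:lower}
Consider the two-sided law with arbitrary positive gains and the neighbors \eqref{eq:scenario}. For every sufficiently small $\ell>0$, there are a safe initial state and constants $\gamma,T_0>0$ with the following property. For every $T\ge T_0$ and every continuous target with values in $\mathcal P$, there is a time $t_T\le T+1$ such that:
\begin{enumerate}
\item The solution is safe on $[0,t_T]$, and $\|p\|,\|v\|\le\ell$ there.
\item $\|u(t_T)\|\ge e^{\gamma T}$.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:benign}
The traffic itself does not require a large input. Choose $\zeta$ with $\zeta^\top g_j^0>0$ for all $j$. For small $s>0$, and then small $\ell$, all neighbors stay within a distance $r'<r$ of $o=-s\zeta$. At any safe position, the law of sines shows that each $g_j$ makes an angle at most $\arcsin(r'/r)$ with $p-o$. Thus \eqref{eq:C} holds for $\cK=\R_+^N$ at every safe position. By Theorem~\ref{thm:loop}, the push-only law handles the same scenario with an input bound independent of $T$.
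\end{remark}

\begin{pf}
Let $J(p)=[g_1\ \cdots\ g_n]$. Take $\ell\le r\omega$ so small that Remark~\ref{rem:benign} applies and that, for $\|p\|\le\ell$, the matrix $J$ is invertible and $\|p\|\le C\max_{j\le n}|d_j|$. Constants $C$ may depend on $\ell$, but not on $T$, $\gamma$, $p(0)$ or the target signal. By Lemma~\ref{lem:safe} in the Appendix, no collision occurs while $\|p\|,\|v\|\le\ell$.

Let $\delta(t)=\|p_m(t)\|-r$, so that $|d_m-\delta|\le\|p\|$. With $h=\ell\chi(t-T)$, we have $-\omega h\le\delta\le-\omega h+h^2/(2r)$. Hence
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta(t)&\ge\omega\ell\min\{T-t,1/2\},&& t\le T,\\
\delta(T+s)&\le-\omega\ell s/2,&& 0\le s\le1/2 .
\end{aligned}
\end{equation}
Put $f=u^n+\sum_{j>m}\psi_jg_j$. While $\|p\|,\|v\|\le\ell$, we have $\|f-k_pp^*\|\le C(\|p\|+\|v\|)$ and
\begin{equation}\label{eq:psi}
-k_o\frac{d}{dt}\ln d_j=\big(J^{-1}(\dot v-f-\psi_mg_m)\big)_j,\quad j\le n.
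\end{equation}
The first $n$ barriers contribute $-k_o\sum_{j\le n}(g_j^\top v)^2/d_j$ to $v^\top\dot v$, and $d_j\le\|p\|$ for these $j$. Therefore, where $v\ne0$,
\begin{equation}\label{eq:speed}
\frac{d}{dt}\|v\|\le C+|\psi_m|-\frac{\|v\|}{C\|p\|}.
\end{equation}
We follow the solution through three phases.

i) \emph{Waiting, $0\le t\le T-2$.} There is $a>0$ such that $-k_p(J(0)^{-1}p^*)_j\ge2a$ for all $p^*\in\mathcal P$ and $j\le n$. Let $\varrho\le\omega\ell/4$. While $\|p\|,\|v\|\le\varrho$, neighbor $m$ is at rest with $d_m\ge\omega\ell/4$, so $|\psi_m|\le C\varrho$. For a small fixed $\varrho$, \eqref{eq:psi} then gives
\[
-k_o\frac{d}{dt}\ln d_j\ge\frac{d}{dt}(J^{-1}v)_j+a,\qquad j\le n.
\]
Integration yields
\begin{equation}\label{eq:wait}
\|p(t)\|\le C\|p(0)\|e^{-at/k_o}.
\end{equation}
Take $v(0)=0$. Then \eqref{eq:speed} gives $\|v\|\le C\|p(0)\|$. Let $p(0)$ be a positive multiple of $\zeta$, small enough that both bounds are below $\varrho/2$. This initial state is safe. By continuity, the bounds hold on all of $[0,T-2]$.

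ii) \emph{Approach.} Put $\varepsilon=e^{-2\gamma T}$, with $\gamma$ to be chosen. Let $[T-2,t']$ be the largest subinterval of $[T-2,T-\varepsilon]$ on which
\begin{equation}\label{eq:boot}
\|p\|\le\ell,\qquad \|v\|\le\ell,\qquad d_m\ge\varepsilon^2 .
\end{equation}
On this interval,
\[
\Big|\int_{T-2}^t\psi_m\Big|=k_o\Big|\ln\frac{d_m(T-2)}{d_m(t)}\Big|\le C(1+\gamma T).
\]
The functions $J^{-1}$ and $J^{-1}g_m$ have bounded time derivatives. Integrating \eqref{eq:psi} by parts therefore gives
\[
\big|\ln d_j(t)-\ln d_j(T-2)\big|\le C(1+\gamma T),\qquad j\le n.
\]
With \eqref{eq:wait}, this yields $\|p\|\le Ce^{-aT/k_o+C\gamma T}$. Fix $\gamma$ so small that the right-hand side is at most $\varepsilon^3$ for all large $T$.

Now \eqref{eq:delta} gives $d_m\ge\omega\ell\varepsilon/2$, and hence $|\psi_m|\le C/\varepsilon$. By \eqref{eq:speed},
\[
\|v(t)\|\le C\varepsilon^2+\varrho\exp\Big(-\frac{t-T+2}{C\varepsilon^3}\Big).
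\]
For large $T$, all three inequalities in \eqref{eq:boot} are thus strict. It follows that $t'=T-\varepsilon$ and
\[
\|p(T-\varepsilon)\|\le\varepsilon^3,\qquad \|v(T-\varepsilon)\|\le C\varepsilon^2 .
\]

iii) \emph{Impact.} Suppose that the speed does not reach $\omega\ell/8$ during $[T-\varepsilon,T+\varepsilon]$. Then the solution is safe on this interval, and $\|p\|\le\varepsilon^3+\omega\ell\varepsilon/4$. But \eqref{eq:delta} gives
\[
d_m(T+\varepsilon)\le\varepsilon^3-\omega\ell\varepsilon/4<0,
\]
a contradiction. So the speed reaches $\omega\ell/8$ at a first time $t''$ in this interval, and item 1) holds up to $t''$. At some $t_T\in[T-\varepsilon,t'']$,
\[
\|u(t_T)\|\ge\frac{\omega\ell/8-C\varepsilon^2}{2\varepsilon}\ge e^{\gamma T},
\]
provided $T$ is large.
\end{pf}

\section{Illustrative examples}\label{sec:examples}

Both examples are planar, have three neighbors, and are treated analytically.

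\emph{Lane merging with one more vehicle.} Take $r=1$ and let the road run along the first axis. Place the leader at $(0.6,-0.8)$, its follower at $(-0.6,-0.8)$, and a third vehicle at $(-0.8,0.6)$ in the ego vehicle's original lane. Their mutual distances are at least $1.2$. Their bearings at the origin are
\[
(-0.6,\,0.8),\qquad(0.6,\,0.8),\qquad(0.8,\,-0.6),
\]
and each has a positive inner product with $(1,1)$.

With $r^\rho=-2$ and $r^\eta=1.4$, the target \eqref{eq:opinion} satisfies $-p^*=(1.4,s)$ for some $s\in[-0.6,0.8]$. In the basis formed by the first and third bearings, this vector has the positive coefficients $(0.84+0.8s)/0.28$ and $(1.12+0.6s)/0.28$. Theorem~\ref{thm:lower} therefore applies, with the follower as the moving neighbor and $\xi=(1,0)$. Whatever the opinion does, the follower can force an exponentially large command by waiting and then edging forward in its own lane.

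\emph{A single trajectory with unbounded input.} Let $\pi/3<\vartheta<\pi/2$. Two neighbors rest at $(\pm r\sin\vartheta,-r\cos\vartheta)$. The third is at $(0,-r+h(t))$, where $h(t)=\ell\sin t$. For small $\ell>0$, the neighbors remain more than $r$ apart and Remark~\ref{rem:benign} applies. The target is $(0,-x^*)$ with $x^*>0$.

\begin{prop}\label{prop:periodic}
Let the ego vehicle start at $(0,x(0))$, $x(0)>0$, with a velocity along the second axis. Under the two-sided law with any positive gains, the solution is safe for all time and $(p,v)$ is bounded. However, there is $c>0$ such that, for all large integers $i$,
\[
\max_{|t-i\pi|\le1}\|u(t)\|\ge c\,e^{\gamma i\pi},\qquad \gamma=\frac{k_px^*}{k_o(1+2\cos\vartheta)} .
\]
\end{prop}

\begin{pf}
By symmetry, $p=(0,x)$. The first two clearances equal $D(x)=\sqrt{r^2+2rx\cos\vartheta+x^2}-r$, and the third is $x-h$. Let $\Phi$ be a primitive of $2D'^2/D$ on $(0,\infty)$. It is increasing, and $\Phi(x)-2\cos\vartheta\ln x$ is bounded on bounded subsets of $(0,\infty)$. The equation of motion is
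\[
\ddot x=-k_p(x+x^*)-k_v\dot x-k_o\Phi'(x)\dot x-k_o\frac{\dot x-\dot h}{x-h}.
\]
It integrates to
\begin{equation}\label{eq:integral}
\begin{aligned}
&\dot x+k_vx+k_o\Phi(x)+k_o\ln(x-h)\\
&\qquad=C_0-k_p\int_0^t(x+x^*).
\end{aligned}
\end{equation}
Whenever $\dot x\ge0$ and $x\ge1+\ell$, this gives $k_vx\le C_0-k_o\Phi(1)$. Hence $x$ is bounded. So is $\dot x$, because $\dot x\ddot x<0$ when $|\dot x|$ is large.

By \eqref{eq:integral}, the product $x^{2\cos\vartheta}(x-h)$ lies between two positive multiples of $\exp(-\frac{k_p}{k_o}\int_0^t(x+x^*))$. The lower bound proves safety. With $h_+=\max\{h,0\}$, the upper bound gives
\[
0<x-h_+=\min\{x,x-h\}\le Ce^{-\gamma t}.
\]
The function $h_+$ has a corner at each $t_i=i\pi$. Put $\tau=8Ce^{-\gamma t_i}/\ell$, which is at most $1$ for large $i$. Then
\[
\begin{aligned}
\tau^2\max_{|t-t_i|\le\tau}|\ddot x|&\ge x(t_i+\tau)-2x(t_i)+x(t_i-\tau)\\
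&\ge\ell\sin\tau-2Ce^{-\gamma t_i}\ge\ell\tau/4 .
\end{aligned}
\]
The claim follows with $c=\ell^2/(32C)$.
\end{pf}

For the gains $k_p=0.7$ and $k_o=1$ used by \cite{tangxing2026}, with $x^*=1$ and $\cos\vartheta=1/3$, one has $\gamma=0.42$. The lower bound on the peak input is then multiplied by about $14$ in every period of the sway, however small $\ell$ is. Under the push-only law, the input is bounded.

\section{Conclusions}\label{sec:conclusion}

Collision avoidance and bounded acceleration are different properties of dissipative barrier feedback once three non-cooperative neighbors are close. For the two-sided law, a bounded state gives a bounded input under uniform linear independence of the nearby bearings, and no uniform bound holds for a dependent family in an open half-space. The push-only law needs only a uniform escape direction.

Some questions remain open. We do not know whether the damping condition in Theorem~\ref{thm:loop} is needed for the two-sided law, or whether Corollary~\ref{cor:team} holds for that law with equal radii. The constants $K$ and $K_0$ obtained here grow doubly exponentially with $N$ and are too conservative for sizing actuators. Finally, the bounds concern the acceleration of the front axle. Transferring them to the inputs of a bicycle model also requires the speed and the steering angle to stay away from the singularities of the input transformation.

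\appendix
\section*{Appendix}

\begin{lem}\label{lem:safe}
Let $T_*<\infty$, and let $d:[0,T_*)\to(0,\infty)^N$ be a $C^2$ solution of \eqref{eq:d} with the two-sided law. Suppose that $\dot d$ and $\alpha$ are bounded, that $M$ is $L$-Lipschitz, and that $c^\top Mc\ge\sigma\|c\|^2$ for all $c\in\R_+^N$, with $\sigma>0$. Then every $d_j$ is bounded away from zero on $[0,T_*)$.
\end{lem}

\begin{pf}
The clearances have an upper bound $\bar d$. The vector $\Lambda$ with entries $\Lambda_j=k_o\ln(\bar d/d_j)$ is nonnegative and satisfies $\dot\Lambda=\psi$. By \eqref{eq:d},
\[
\frac{d}{dt}(M\Lambda-\dot d)=\dot M\Lambda-\alpha
\]
almost everywhere. Hence
\[
\sigma\|\Lambda(t)\|\le\|M(t)\Lambda(t)\|\le C+L\int_0^t\|\Lambda\| .
\]
Gronwall's inequality shows that $\Lambda$ is bounded on $[0,T_*)$.
\end{pf}

\end{document}
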